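# A SHORT PROOF THAT THE NESTEROV–TODD DIRECTION IS A TARGET DIRECTION

Claude

*Autonomous unpublished manuscript*

Hauser proved that, for each fixed value of the barrier parameter, the Nesterov–Todd direction of a strictly feasible primal-dual pair of symmetric cone programs is the Newton direction of a suitable target map. The target map comes from a singular boundary value problem, whose solution he showed to be twice continuously differentiable by estimating a Magnus series and its derivatives. We give a short proof of this theorem. Rescaling space together with time removes the singularity, so that regularity follows from the dependence of an ordinary differential equation on its initial data. The proof also shows that the target map is real analytic.

AMS (MOS) Subject classification: primary 90C25; secondary 90C51, 34A12

Key words and phrases: Symmetric cones, self-scaled barriers, Nesterov–Todd direction, target map, weighted analytic centers, Euler-like vector fields.

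**Contents**

1. Introduction
2. Basic Properties of the Nesterov–Todd Flow
3. The Nesterov–Todd Direction as a Target Direction
4. Proof of Lemma 3.2

## 1 Introduction

In linear programming, the standard primal-dual search direction is the Newton direction for the equations $x_is_i=\mu$. The map $(x,s)\mapsto(x_is_i)_i$ is called a *target map*, and the preimages of positive vectors are the *weighted analytic centers*, see Kojima–Megiddo–Noma–Yoshise [7]. The extension of this direction to symmetric cones by Nesterov–Todd (NT) [10, 11] is defined through a scaling point rather than by linearizing a map. Target maps for symmetric cones were developed by Tunçel [13] and Hauser [4]. In Theorem 3.7 of [5], Hauser showed that for fixed $\mu$ one of these maps has the NT direction as its Newton direction. The purpose of this article is to prove that theorem by a shorter route, see Theorem 3.3.

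Let $E$ be a finite dimensional Euclidean space, $L\subseteq E$ a subspace, $K\subset E$ an open symmetric cone, and $K^\sharp$ the interior of its dual cone. For fixed $x_0\in K$ and $s_0\in K^\sharp$ we consider the problems

$$
(P)\ \ \inf\{\langle x;s_0\rangle : x\in(L+x_0)\cap\bar K\},\qquad
(D)\ \ \inf\{\langle x_0;s\rangle : s\in(L^\perp+s_0)\cap\bar K^\sharp\}.
$$

Let $F$ be any self-scaled barrier for $K$, with parameter $\nu$ and dual barrier $F_\sharp(s)=\sup_{x\in K}\{-\langle x;s\rangle-F(x)\}$. Thus $F$ is a self-concordant barrier such that, for all $x,w\in K$ and $t>0$,

$$
F(tx)=F(x)-\nu\ln t,\qquad F''(w)x\in K^\sharp,\qquad F_\sharp(F''(w)x)=F(x)-2F(w)-\nu. \tag{1.1}
$$

We use the following standard facts. The first two are from [10] and are collected in Section 1 of Hauser–Güler [6].

**(B1)** $F$ and $F_\sharp$ have positive definite Hessians and tend to $+\infty$ at the boundaries of their cones. For $x\in K$ and $t>0$ we have $F''(tx)=t^{-2}F''(x)$ and

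$$
F''(x)x=-F'(x)\in K^\sharp,\qquad \langle F''(x)x;x\rangle=\nu,\qquad F_\sharp''(-F'(x))=F''(x)^{-1}.
$$

**(B2)** Every Hessian $F''(w)$ maps $K$ onto $K^\sharp$, and each $(x,s)\in K\times K^\sharp$ has a unique *scaling point* $w\in K$ with $F''(w)x=s$. The operator $H=H(x,s):=F''(w)$ satisfies

$$
Hx=s,\qquad HF_\sharp'(s)=F'(x),\qquad HF_\sharp''(s)H=F''(x). \tag{1.2}
$$

The second and third equations are the first two $x$-derivatives of the last identity in (1.1).

**(B3)** $F$ is analytic, by which we always mean real analytic. Indeed, $F=c_0-\sum_i c_i\ln\det_i$, where the polynomials $\det_i$ are the determinants of the irreducible components of $K$, see Theorem 5.5 of [6]. By (1.1), $F_\sharp$ is analytic too.

As in [5], we parametrize primal-dual pairs by $z\in Z:=L\oplus L^\perp=E$, setting $x=x_0+\pi_Lz$ and $s=s_0+\pi_{L^\perp}z$, where $\pi_L,\pi_{L^\perp}$ are the orthogonal projections. The strictly feasible domain is the nonempty open convex set

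$$
\mathcal F:=\{z\in Z: x\in K,\ s\in K^\sharp\}.
$$

For $h\in Z$ we write $h_x=\pi_Lh$ and $h_s=\pi_{L^\perp}h$. The derivative of a field $Y$ on $\mathcal F$ in the direction $h$ is written $Y'[h]$, and $\iota$ denotes an identity map.

Fix $\mu>0$ throughout. The *NT direction* $d=d(z)\in Z$ is the solution of

$$
Jd=-g,\qquad\text{where}\quad Jh:=Hh_x+h_s,\quad g:=s+\mu F'(x). \tag{1.3}
$$

The *central point* $z_\mu$ is the unique zero of $g$.

Let $V$ be a Euclidean space with $\dim V=\dim E$, and let $e_V\in V$ have norm $\nu^{1/2}$. We call a pair of operator fields $X,S:\mathcal F\to\mathrm{Iso}(E,V)$ *admissible* if

$$
X^*X=F''(x)^{-1},\qquad S=XH,\qquad X[-F'(x)]=e_V. \tag{1.4}
$$

These are the conditions (1.9) of [5]. The *target map* of the pair is $\gamma:=Xs=Sx$. Admissibility is preserved when both fields are multiplied on the left by a field with values in $\mathcal O(V,e_V)$, the group of orthogonal maps of $V$ that fix $e_V$. Hauser's theorem says that the boundary value problem (3.2) below determines a unique $C^2$ field of this kind, and that the correspondingly rotated target map satisfies the Newton equation

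$$
\gamma'(z)[d(z)]=\mu e_V-\gamma(z)\qquad\forall z\in\mathcal F. \tag{1.5}
$$

Both in [5] and here, the target map is allowed to depend on $\mu$.

The only earlier proof we know is Hauser's. It integrates the boundary value problem along the flow of $d$, using the time variable $r=e^{-t}$. The main difficulty is regularity at $z_\mu$, where all flux lines meet. It is overcome there with first and second order variational estimates from [4], a Magnus series indexed by rooted trees, and the termwise bounds and limit computations of Sections 4–6 of [5].

We keep Hauser's boundary value problem, his flux lines and his variable $r$, but we also rescale space, writing points of a flux line as $z_\mu+ru$. The equations then become regular at $r=0$, and the series and the variational estimates are no longer needed. In addition, we construct $X$ directly, from an equation that does not involve the starting pair. This yields analyticity of $X$ and reduces (1.5) to one line.

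The spatial rescaling is borrowed from the linearization of *Euler-like* vector fields, a special case of Sternberg's theorem [12]. See Bursztyn–Lima–Meinrenken [1, Lemma 2.4], Haj Saeedi Sadegh–Higson [3, Section 5] and Meinrenken [9, Lemma 2.1]. Singular transport equations like the one in Lemma 3.2 also have a general smooth theory, see Ludewig [8]. Our contribution is the application of this rescaling to the NT problem, and none of the results just mentioned is invoked.

Besides (B1)–(B3), we rely only on the basic theory of ordinary differential equations, including the following fact, see Chapter X of [2].

**(ODE)** If $f$ is analytic on an open set, then the maximal solution $y(r,y_0)$ of $\partial_ry=f(r,y)$, $y(r_0)=y_0$, is defined on an open set of pairs $(r,y_0)$ and is analytic there.

## 2 Basic Properties of the Nesterov–Todd Flow

We need to know that $d$ is regular, that its flux lines converge to $z_\mu$, and that its linearization there is $-\iota$. With $C^\infty$ in place of analytic, these facts are due to Hauser [4], see Section 2 of [5]. We prove them directly.

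**Lemma 2.1.** *$H$ is analytic on $K\times K^\sharp$. The operator $J$ is invertible, and $d$ is analytic on $\mathcal F$.*

*Proof.* Let $N=F_\sharp''(s)$. By (1.2), the positive definite operator $N^{1/2}HN^{1/2}$ has square $N^{1/2}F''(x)N^{1/2}$. This gives the familiar geometric mean formula

$$
H=N^{-1/2}\big(N^{1/2}F''(x)N^{1/2}\big)^{1/2}N^{-1/2}.
$$

Since the square root is analytic on positive definite operators, $H$ is analytic. If $Jh=0$, then $0=\langle h_x;Jh\rangle=\langle h_x;Hh_x\rangle$, so $h_x=0$ and hence $h_s=0$. Thus $J$ is invertible and $d=-J^{-1}g$ is analytic. $\square$

Let $\varphi$ be the flow of $d$, so that $\partial_t\varphi(t,z)=d(\varphi(t,z))$ and $\varphi(0,z)=z$.

**Lemma 2.2.** *The field $g$ has exactly one zero $z_\mu$ in $\mathcal F$. Moreover,*

*i) for every $z\in\mathcal F$, $\varphi(t,z)$ exists for all $t\ge0$ and tends to $z_\mu$ as $t\to\infty$,*

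*ii) $d(z_\mu)=0$ and $d'(z_\mu)=-\iota$.*

*Proof.* Consider the primal-dual barrier function $\Phi(z)=\langle x;s\rangle+\mu F(x)+\mu F_\sharp(s)$. Since $x-x_0\perp s-s_0$,

$$
\langle x;s\rangle=\langle x;s_0\rangle+\langle x_0;s\rangle-\langle x_0;s_0\rangle \tag{2.1}
$$

is affine in $z$, so $\Phi$ is strictly convex.

The sublevel sets of $\Phi$ are compact. Indeed, testing the supremum that defines $F_\sharp(s)$ at $x/(2\mu)$ gives $\Phi\ge\frac12\langle x;s\rangle-\mu\nu\ln(2\mu)$. On a sublevel set, (2.1) is therefore bounded above. This bounds $x$ and $s$, because $s_0$ and $x_0$ are interior points of their cones. The convex functions $F$ and $F_\sharp$ are bounded below on bounded sets, so each is bounded above on the sublevel set. By (B1), that set has no limit point on $\partial\mathcal F$.

By (1.2) we have $x+\mu F_\sharp'(s)=H^{-1}g$, and hence

$$
\Phi'[h]=\langle g;h_x\rangle+\langle H^{-1}g;h_s\rangle=\langle H^{-1}g;Jh\rangle .
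$$

As $J$ is invertible, the zeros of $g$ are the critical points of $\Phi$. There is exactly one, the minimizer $z_\mu$.

i) Taking $h=d$ gives $\Phi'[d]=-\langle H^{-1}g;g\rangle$, which is negative except at $z_\mu$. A flux line thus stays in a compact sublevel set and exists for all $t\geq0$. Along it, $\Phi$ decreases to $\Phi(z_\mu)$. Otherwise the line would stay in a compact set not containing $z_\mu$, on which $\Phi'[d]$ has a negative upper bound, and $\Phi$ would tend to $-\infty$. Every limit point of the line is therefore $z_\mu$.

ii) Clearly $d(z_\mu)=0$. At $z_\mu$ we have $s=-\mu F'(x)=F''(x/\sqrt\mu)\,x$ by (B1), so $H=\mu F''(x)$. Hence $g'[h]=h_s+\mu F''(x)h_x=Jh$ at this point. Differentiating $Jd=-g$ at $z_\mu$ now yields $Jd'(z_\mu)=-J$. $\square$

## 3 The Nesterov–Todd Direction as a Target Direction

The construction starts from an arbitrary admissible pair $(\tilde X,\tilde S)$ of class $C^1$ or better. Analytic admissible pairs exist, as the following version of the example in Section 1 of [5] shows. Since $\langle F''(x_0)x_0;x_0\rangle=\|e_V\|^2$, there is a $T\in\mathrm{Iso}(E,V)$ with $T^*T=F''(x_0)$ and $Tx_0=e_V$. Then $\tilde X=T\,H(x_0,-F'(x))^{-1}$ and $\tilde S=\tilde XH(x,s)$ satisfy (1.4), by (1.2) and (B1).

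Given a starting pair, put

$$
A:=\tilde S'[d_x]\,\tilde S^{-1}+\tilde X'[d_s]\,\tilde X^{-1}, \tag{3.1}
$$

and consider the boundary value problem

$$
\Omega(z_\mu)=\iota,\qquad \Omega'[d]=A\,\Omega\quad\text{on }\mathcal F\setminus\{z_\mu\}. \tag{3.2}
$$

This is problem (3.8) of [5]. There the fields are factored as $\tilde X=\tilde\Omega_xF''^{-1/2}(x)$ and $\tilde S=\tilde\Omega_sF_\sharp''^{-1/2}(s)$ with $\tilde\Omega_x,\tilde\Omega_s$ orthogonal, and the coefficient is written $\tilde\Omega_s'[d_x]\tilde\Omega_s^*+\tilde\Omega_x'[d_s]\tilde\Omega_x^*$. It equals $A$, because $s$ is constant in the direction $d_x$ and $x$ is constant in the direction $d_s$.

We relate $A$ to the field

$$
C:=H'[d_x]\,H^{-1}:\ \mathcal F\to\mathrm{End}(E),
$$

which is analytic, vanishes at $z_\mu$, and does not depend on the starting pair.

**Lemma 3.1.** *We have $A^*=-A$, $Ae_V=0$ and $A\tilde X=\tilde X'[d]+\tilde XC$.*

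*Proof.* By (1.4), $\tilde X^*\tilde X$ and $\tilde X^{-1}e_V$ depend on $x$ alone, so their derivatives in the direction $d_s$ vanish. This says that $\tilde X'[d_s]\tilde X^{-1}$ is skew-adjoint and annihilates $e_V$. By (1.2) and (1.4), $\tilde S^*\tilde S=F_\sharp''(s)^{-1}$ and $\tilde S^{-1}e_V=-F_\sharp'(s)$ depend on $s$ alone, so the same holds for $\tilde S'[d_x]\tilde S^{-1}$. Finally, $\tilde S=\tilde XH$ gives

$$
A\tilde X=\big(\tilde X'[d_x]H+\tilde XH'[d_x]\big)H^{-1}+\tilde X'[d_s]=\tilde X'[d]+\tilde XC.\qquad\square
$$

**Lemma 3.2.** *There is an analytic field $G:\mathcal F\to\mathrm{End}(E)$ with $G(z_\mu)=\iota$ and $G'[d]=-GC$.*

The proof is given in Section 4. We can now prove the main result. The case $k=2$ gives Theorem 3.7 of [5].

**Theorem 3.3 (NT and Target).** *Fix $\mu>0$, and let $(\tilde X,\tilde S)$ be an admissible pair of class $C^k$, where $1\le k\le\infty$ or $k=\omega$ (analytic). Then (3.2) has a $C^k$ solution $\Omega:\mathcal F\to\mathcal O(V,e_V)$. It is the only solution that is continuous on $\mathcal F$ and differentiable on $\mathcal F\setminus\{z_\mu\}$. The pair $(X,S)=(\Omega^*\tilde X,\Omega^*\tilde S)$ is admissible and analytic, and the NT direction solves the Newton equation (1.5) for its target map $\gamma$.*

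*Proof.* Put $X:=\tilde X(z_\mu)\,G$. This field is analytic and satisfies

$$
X'[d]=-XC. \tag{3.3}
$$

Define $\Omega$ by $\Omega^*\tilde X=X$. Then $\Omega$ is $C^k$ and $\Omega(z_\mu)=\iota$. By (3.3) and Lemma 3.1,

$$
(\Omega^*)'[d]\,\tilde X=-\Omega^*\big(\tilde X'[d]+\tilde XC\big)=-\Omega^*A\tilde X .
$$

Thus $(\Omega^*)'[d]=-\Omega^*A$, and taking adjoints gives (3.2).

Let $\Omega_1$ be any solution of (3.2) that is continuous on $\mathcal F$ and differentiable off $z_\mu$. On $\mathcal F\setminus\{z_\mu\}$ we have

$$
(\Omega^*\Omega_1)'[d]=-\Omega^*A\Omega_1+\Omega^*A\Omega_1=0,\qquad (\Omega^*e_V)'[d]=-\Omega^*Ae_V=0 .
$$

So $\Omega^*\Omega_1$ and $\Omega^*e_V$ are constant along flux lines. By Lemma 2.2 i) and continuity, they equal their values at $z_\mu$, that is, $\Omega^*\Omega_1\equiv\iota$ and $\Omega^*e_V\equiv e_V$. The choice $\Omega_1=\Omega$ shows that $\Omega$ takes values in $\mathcal O(V,e_V)$, and a general $\Omega_1$ must then equal $\Omega$. It follows that $(X,S)$ is admissible, and $S=XH$ is analytic.

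Finally, differentiating $Hx=s$ in the direction $d_x$ gives $H'[d_x]x+Hd_x=0$, that is, $Cs=-Hd_x$. Since $\gamma=Xs$, equations (3.3), (1.3) and (1.4) yield

$$
\gamma'[d]=-XCs+Xd_s=X(Hd_x+d_s)=X(-\mu F'(x)-s)=\mu e_V-\gamma.\qquad\square
$$

**Remark 3.4.** For $k\ge2$, the derivatives of $\Omega$ at $z_\mu$, computed in Theorem 3.6 of [5], can be read off from (3.2). Put

$$
B(z)[h]=\tilde S'[h_x]\tilde S^{-1}+\tilde X'[h_s]\tilde X^{-1},\qquad \eta(z)[h]=\Omega'(z)[h]-B(z)[h]\,\Omega(z).
$$

Then $\eta$ is $C^1$ and $\eta(z)[d(z)]=0$. At $z=z_\mu+\epsilon h$ we have $d(z)=-\epsilon h+O(\epsilon^2)$. The terms of order $\epsilon$ give $\eta(z_\mu)=0$, and those of order $\epsilon^2$ then give $(\eta'(z_\mu)[h])[h]=0$. Hence, at $z_\mu$,

$$
\Omega'[h]=B[h],\qquad \Omega''[h;h]=(B'[h])[h]+B[h]^2 .
$$

After polarization, these are (3.35) and (3.36) of [5].

## 4 Proof of Lemma 3.2

*Proof.* Translate the variable $z$ so that $z_\mu=0$. For $z\in\mathcal F$, let $P(t,z)\in\mathrm{End}(E)$ solve the linear equation

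$$
\partial_tP(t,z)=C(\varphi(t,z))\,P(t,z),\qquad P(0,z)=\iota .
$$

By Lemma 2.2 i) and (ODE), $\varphi$ and $P$ are defined for all $t\ge0$ and are analytic. Uniqueness of solutions gives

$$
P(t+\tau,z)=P(\tau,\varphi(t,z))\,P(t,z)\qquad(t,\tau\ge0). \tag{4.1}
$$

We show that $G(z):=\lim_{t\to\infty}P(t,z)$ exists and has the required properties. Since $C(0)=0$, we have $P(t,0)=\iota$ for all $t$, and so $G(0)=\iota$.

First consider $z$ near $0$. Because $d(0)=0$, $d'(0)=-\iota$ and $C(0)=0$, Taylor's formula gives

$$
d(ru)=-ru+r^2q(r,u),\qquad C(ru)=r\,c(r,u), \tag{4.2}
$$

where

$$
q(r,u)=\int_0^1(1-\theta)\,d''(\theta ru)[u;u]\,\mathrm d\theta,\qquad c(r,u)=\int_0^1C'(\theta ru)[u]\,\mathrm d\theta .
$$

Both functions are analytic on the open set $\{(r,u)\in\mathbb R\times Z: ru\in\mathcal F\}$, which includes $r=0$, and both vanish for $u=0$. Consider the initial value problem

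$$
\partial_ru=-q(r,u),\qquad \partial_rY=-c(r,u)\,Y,\qquad u(1)=z,\quad Y(1)=\iota. \tag{4.3}
$$

For $z=0$ it has the constant solution $(0,\iota)$, defined for all $r$. By (ODE), there is an open neighborhood $U\subseteq\mathcal F$ of $0$ such that the solution $(u(r,z),Y(r,z))$ exists and is analytic for $r\in[0,1]$ and $z\in U$.

Now substitute $r=e^{-t}$, so that $\partial_t=-r\,\partial_r$. By (4.2) and (4.3),

$$
\partial_t(ru)=-ru+r^2q(r,u)=d(ru),\qquad \partial_tY=r\,c(r,u)\,Y=C(ru)\,Y .
$$

At $t=0$ we have $(ru,Y)=(z,\iota)$. Therefore $ru=\varphi(t,z)$ and $Y(e^{-t},z)=P(t,z)$. It follows that $G(z)=Y(0,z)$ exists and is analytic on $U$.

Next, let $\bar z\in\mathcal F$ be arbitrary. By Lemma 2.2 i) and continuity, there is a $t\ge0$ such that $\varphi(t,z)\in U$ for all $z$ near $\bar z$. Letting $\tau\to\infty$ in (4.1) shows that $G(z)$ exists for these $z$, with

$$
G(z)=G(\varphi(t,z))\,P(t,z). \tag{4.4}
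$$

The right-hand side is analytic near $\bar z$. Thus $G$ is defined and analytic on all of $\mathcal F$, and (4.1) now gives (4.4) for every $z\in\mathcal F$ and $t\ge0$. Differentiating (4.4) with respect to $t$ at $t=0$ yields $0=G'[d]+GC$. $\square$
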